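# A Short Proof of Polynomial-Time Delay and Polynomial Space for Multi-Criteria Spanning Tree Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okamoto & Uno proved that the spanning trees minimizing some convex combination of $k$ rational cost functions can be enumerated in polynomial-time delay and polynomial space, with $k$ part of the input. We give a simpler proof. Once the edges are sorted by the first cost function, the plain lexicographic reverse search is correct and has polynomial depth. The correctness comes from a single ratio test. The same argument covers matroids given by an independence oracle, submodular functions defined on all subsets and given by a value oracle, and linear programs whose feasible region is a simple polytope.

## 1 Introduction

A multi-criteria optimization problem rarely has one solution that is best for every criterion, so a natural task is to list the solutions that are best for some weighting of the criteria. There can be exponentially many of them. We therefore measure an algorithm by the time between its outputs and by its working memory. Bökler, Ehrgott, Morris & Mutzel [3] survey the field from this viewpoint.

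For spanning trees, earlier work has two main lines. The first fixes the number of criteria and asks for one optimal tree per region of weights. Recent examples are Hausbrandt & Ruzika [11] and, for two criteria, Bachtler, Fritz & Ruzika [2]. The second lets the number of criteria grow and asks for all optimal trees. Here Okamoto & Uno [14] achieved polynomial-time delay and polynomial space by the reverse search method of Avis & Fukuda [1]. This note gives a simpler proof of their theorem (Theorem 5 of the proceedings version), with no additional assumption.

Okamoto & Uno first consider the rule "move to the lexicographically best neighbor that is also a solution," and reject it because it can get stuck. They then attach to each tree a lexicographically maximum weight vector, perturb it by a small $\varepsilon$, compute an auxiliary minimum-cost tree, and exchange an edge toward that tree. Their rule has two cases, and its termination is proved by a two-level argument.

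Our observation is that *the rejected rule works if the edges are sorted by the first cost function*. This removes all the devices just listed. Each step replaces an edge by an earlier one, so termination is immediate and the search has polynomial depth. The two proofs share only the exchange criterion for minimum-cost spanning trees and the linear inequalities derived from it, and we prove the criterion below.

The ingredients are not new. Our key lemma is one step of the parametric simplex method of Gass & Saaty [9]. Parametric arguments of this kind underlie Ehrgott's connectedness theorem for matroids [5] and the bi-criteria algorithm of [2], and Okamoto & Uno also move the weights toward the first criterion. Fukuda [8] defined a reverse search for Minkowski sums by moving an objective vector along a segment toward a fixed one. Jones & Maciejowski [12] applied reverse search to parametric linear programs. Our contribution is to combine the parametric step with the sorted order, so that progress is measured on the trees and not on the weights.

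Section 2 states the problem and two standard facts. Section 3 recalls the lexicographic rule and shows how it fails for an arbitrary order. Section 4 proves the theorem. Section 5 treats matroids, submodular functions and non-degenerate linear programs, and Section 6 closes with two variants.

## 2 Preliminaries

An enumeration algorithm must output every solution exactly once. It runs in *polynomial-time delay* if the time before the first output, between consecutive outputs, and after the last output is polynomial in the input size. It runs in *polynomial space* if its working memory, which excludes the output, is polynomial in the input size. Numbers are rational and written in binary. We use the fact that linear programs can be solved in polynomial time [10].

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges, where parallel edges are allowed. We view spanning trees as edge sets and write $c(T)=\sum_{e\in T}c(e)$. A *convex combination* of $c_1,\dots,c_k$ is a function $\sum_i\lambda_ic_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. As in [14], a spanning tree is *feasible* if it is minimum-cost for at least one convex combination.

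> **Problem: MC-MCST**
>
> **Input:** a connected graph $G=(V,E)$ and cost functions $c_1,\dots,c_k\colon E\to\mathbb{Q}$
>
> **Enumerate:** all feasible spanning trees of $G$.

The costs in [14] are distinct and non-negative. We need neither condition.

A *neighbor* of a spanning tree $T$ is a spanning tree $T-e+f$ with $e\in T$ and $f\notin T$. This relation is symmetric. A tree has at most $nm$ neighbors, and they can be listed in polynomial time.

**Lemma 1.** *Let $c\colon E\to\mathbb{R}$. A spanning tree $T$ is minimum-cost for $c$ if and only if $c(T)\le c(S)$ for every neighbor $S$ of $T$.*

*Proof.* Necessity is clear. For sufficiency, take a minimum-cost tree $U$ that shares as many edges with $T$ as possible, and suppose that there is an edge $e\in T\setminus U$. The path in $U$ between the ends of $e$ has an edge $f$ joining the two components of $T-e$. Then $f\notin T$, and both $T-e+f$ and $U-f+e$ are spanning trees. The hypothesis gives $c(e)\le c(f)$. Thus $U-f+e$ is minimum-cost and shares more edges with $T$, a contradiction. Hence $T=U$. □

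**Lemma 2.** *Whether a given spanning tree $T$ is feasible can be decided in polynomial time.*

*Proof.* By Lemma 1, $T$ is feasible exactly when the linear system

$$\lambda\ge0,\qquad \sum_{i=1}^k\lambda_i=1,\qquad \sum_{i=1}^k\lambda_i\bigl(c_i(S)-c_i(T)\bigr)\ge0\quad\text{for all neighbors }S\text{ of }T$$

has a solution. This system has polynomial size. □

## 3 The Straightforward Approach and Its Failure

In reverse search [1], one solution is chosen as the *root* and every other solution is given a *parent*. If following parents always leads to the root, the solutions form a rooted tree. We can then traverse this tree without remembering the visited solutions.

The simplest choice is lexicographic. Number the edges $e_1,\dots,e_m$ and put $w(e_i)=-2^{-i}$. Distinct spanning trees have distinct values of $w$. We write $S\prec T$, and call $S$ *lower* than $T$, if $w(S)<w(T)$. Equivalently, the first edge on which $S$ and $T$ differ belongs to $S$. In particular, a neighbor $T-e_j+e_i$ is lower than $T$ exactly when $i<j$. The *lexicographic rule* takes the lowest feasible tree as the root, and takes the lowest feasible neighbor of any other feasible tree as its parent.

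As noted in [14, Section 3.2], this rule can fail. For a small example, take a path on three vertices and double its edges into parallel pairs $a,a'$ and $b,b'$. Give $a,a',b,b'$ the cost vectors $(0,2),(1,0),(0,1),(2,0)$. The feasible trees are $ab$, $a'b$ and $a'b'$. With the numbering $a,b',a',b$, neither $ab$ nor $a'b'$ has a lower feasible neighbor, and following parents from $ab$ never reaches the root $a'b'$.

The fault lies only in the numbering, as we show next.

## 4 The Proposed Algorithm

Number the edges so that

$$c_1(e_1)\le c_1(e_2)\le\dots\le c_1(e_m),$$

breaking ties arbitrarily. Then, for any two neighboring trees $S$ and $T$,

$$S\prec T\quad\Longrightarrow\quad c_1(S)\le c_1(T).\tag{1}$$

Let $R$ be the lowest of all spanning trees. Kruskal's algorithm finds it by scanning $e_1,\dots,e_m$. By Lemma 1 applied to $w$, it is the only spanning tree with no lower neighbor. By (1), no neighbor of $R$ is cheaper for $c_1$, so $R$ is minimum-cost for $c_1$ by Lemma 1. Thus $R$ is feasible, and it is the root.

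**Lemma 3.** *Every feasible tree $T\ne R$ has a lower neighbor that is feasible.*

*Proof.* Let $c$ be a convex combination for which $T$ is minimum-cost. For $t\in[0,1]$, the function $c^{(t)}=(1-t)c+tc_1$ is again a convex combination. For each neighbor $S$ of $T$, consider the affine function

$$g_S(t)=c^{(t)}(S)-c^{(t)}(T),$$

which satisfies $g_S(0)\ge0$.

- If $T\prec S$, then $g_S(1)\ge0$ by (1), so $g_S\ge0$ on $[0,1]$.
- If $S\prec T$, then $g_S(1)\le0$ by (1), so $g_S$ has a zero in $[0,1]$.

Since $T\ne R$, a lower neighbor exists. Let $\tau$ be the smallest point of $[0,1]$ such that $g_{S^*}(\tau)=0$ for some lower neighbor $S^*$. Then $g_S(\tau)\ge0$ for every neighbor $S$. By Lemma 1, $T$ is minimum-cost for $c^{(\tau)}$. So is $S^*$, because $g_{S^*}(\tau)=0$. □

For a feasible tree $T\neq R$, let $p(T)$ be its lowest feasible neighbor. By Lemma 3, $p(T)$ exists and $p(T)\prec T$. By Lemma 2, it can be computed in polynomial time. The algorithm calls the following procedure on $R$.

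> **Procedure** Search$(T)$
>
> 1. Output $T$.
> 2. For each neighbor $S$ of $T$ with $T\prec S$: if $S$ is feasible and $p(S)=T$, call Search$(S)$.

**Theorem 4 (Okamoto & Uno [14]).** *MC-MCST can be solved in polynomial-time delay and polynomial space.*

*Proof.* Passing from $T$ to $p(T)$ decreases the sum of the edge indices, which is an integer between $0$ and $nm$. Hence following parents from any feasible tree reaches $R$ within $nm$ steps. So $p$ arranges the feasible trees into a rooted tree of depth at most $nm$. Search$(R)$ traverses this tree in preorder, and thus outputs each feasible tree exactly once.

Each call takes polynomial time and space, not counting its recursive calls. At most $nm+1$ calls are active at any moment, which bounds the space. Every call begins with an output, so from one output until the next output or termination, only calls that are already active do any work. This bounds the delay. □

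## 5 Generalization

The proof applies directly to the bases of a matroid given by an independence oracle. In Lemma 1 we use Brualdi's exchange theorem [4]: for bases $T,U$ and $e\in T\setminus U$, there is $f\in U\setminus T$ such that $T-e+f$ and $U-f+e$ are bases. The greedy algorithm finds $R$, and the rank takes the place of $n$.

Next, let $P\subseteq\mathbb{R}^d$ be a non-empty polytope whose vertices have polynomial encoding length, and let $c_1,\dots,c_k\in\mathbb{Q}^d$. Call a vertex *feasible* if it minimizes some convex combination of $c_1,\dots,c_k$ over $P$. Define $\prec$ on the vertices by comparing $(c_1^\top x,x_1,\dots,x_d)$ lexicographically. We write $\chi_i$ for the $i$-th unit vector.

**Theorem 5.** *Suppose that*

- *(a) the lowest vertex of $P$ can be found in polynomial time, and*
- *(b) there is a symmetric neighbor relation on the vertices, containing all pairs joined by an edge of $P$, such that the neighbors of a given vertex can be listed in polynomial time.*

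*Then the feasible vertices can be enumerated in polynomial-time delay and polynomial space.*

*Proof.* A vertex that does not minimize a linear function has an improving edge. So Lemma 1 holds, and Lemma 2 follows as before. The order $\prec$ is induced by the linear function $w=c_1+\sum_i\varepsilon^i\chi_i$ for all small $\varepsilon>0$. (We never compute $\varepsilon$.) Hence the lowest vertex is the only one with no lower neighbor. It is feasible, and (1) holds by definition. The proof of Lemma 3 now applies word for word, and $p$ again defines a rooted tree.

We no longer have a polynomial bound on the depth, so we traverse the tree without a stack, as in [1]. We store the current vertex, the parity of its depth, and the child from which we have just returned, if any. We move down to the next child in the order $\prec$ if there is one. Otherwise we move up to the parent, or stop if we are at the root. Each move takes polynomial time and space.

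Following the alternating output method (see Nakano & Uno [13]), we output a vertex of even depth on first reaching it, and a vertex of odd depth on finally leaving it. Any three consecutive moves contain two successive downward moves, two successive upward moves, or a downward move followed by an upward one. Each of these patterns produces an output. □

Theorem 5 gives the two remaining extensions discussed in [14].

**Corollary 6.** *The feasible vertices of $P$ can be enumerated in polynomial-time delay and polynomial space in the following cases.*

1. *$P$ is a non-empty polytope given by rational inequalities, and is simple, that is, every vertex lies on exactly $\dim P$ facets.*
2. *$P=\{x\in\mathbb{R}^E : x(Y)\le\rho(Y)\text{ for all }Y\subseteq E,\ x(E)=\rho(E)\}$, where $\rho\colon2^E\to\mathbb{Q}$ is submodular with $\rho(\emptyset)=0$ and is given by a value oracle. Here $P$ may be degenerate, and the input size includes $|E|$ and a bound on the encoding length of the values of $\rho$.*

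*Proof.* In case 1, solving $d+1$ successive linear programs gives (a). For (b), we first compute the affine hull of $P$ and remove redundant inequalities by linear programming. At a vertex, each incident edge is then obtained by releasing one of the $\dim P$ tight inequalities, and a ratio test finds its other end.

In case 2, we use three standard facts [7, 10].

- Every edge of $P$ is parallel to some $\chi_u-\chi_v$.
- The greedy algorithm minimizes a linear function over $P$ using only the order of its coefficients. It produces every vertex for some order, and the coordinates it produces are differences of two values of $\rho$.
- Submodular functions can be minimized in polynomial time.

The second fact gives (a) and bounds the encoding length of the vertices. By the third, for $x\in P$ and $u\ne v$ we can compute

$$\alpha(x,u,v)=\max\{\alpha : x+\alpha(\chi_u-\chi_v)\in P\}=\min\{\rho(Y)-x(Y) : u\in Y,\ v\notin Y\}.$$

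Call two distinct vertices neighbors if their difference is parallel to some $\chi_u-\chi_v$. As in [6], we find them by following these directions to the boundary: every neighbor of $x$ has the form $y=x+\alpha(x,u,v)(\chi_u-\chi_v)$, which leaves at most $|E|^2$ candidates.

It remains to decide which candidates are vertices. A point $y\in P$ is not a vertex exactly when $\alpha(y,u',v')$ and $\alpha(y,v',u')$ are both positive for some $u'\ne v'$. Indeed, this condition puts $y$ inside a segment of $P$. Conversely, a non-vertex lies in the relative interior of a face of positive dimension, and can move both ways parallel to an edge of that face. This proves (b). □

## 6 Concluding Remark

We chose the parent that is easiest to state, but the proof needs only a lower feasible neighbor that is determined by $T$. We may instead solve the system in Lemma 2 by a fixed deterministic algorithm and take the tree $S^*$ from the proof of Lemma 3, breaking ties by $\prec$. One linear program then decides feasibility and yields the parent. With the traversal of Section 5, MC-MCST needs $O(nm)$ linear programs between consecutive outputs.

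A feasible tree need not be Pareto optimal, because some weights may vanish (see [3]). To enumerate the trees that are minimum-cost for a combination with *strictly positive* weights, use $(c_1+\dots+c_k)/k$ in place of $c_1$ throughout Section 4. In Lemma 2, replace $\lambda\ge0$ and $\sum_i\lambda_i=1$ by $\lambda_i\ge1$ for all $i$. The weights stay positive along the segment in Lemma 3, so the proof is unchanged.

Like the algorithm in [14], ours relies on linear programming, and we do not obtain a strongly polynomial delay.
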